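\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\numberwithin{table}{section}
\numberwithin{equation}{section}

\begin{document}
\title{The Cost of Partial Communication in a Two-Server Service System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fackrell, Li, Taylor and Wang studied two strategic servers that have independent, uniformly distributed success probabilities and pay a cost $c$ to be active. They compared full communication with no communication, and found the lowest social welfare when the servers neither communicate nor cooperate.

We show that, for every $c\in(0,1)$, partial communication can lead to a strictly worse equilibrium, and we prove an explicit lower bound on welfare that holds for all information structures and all equilibria. For $c\ge 1/2$ the bound is attained after a short truthful conversation, which destroys all but a vanishing fraction of the no-communication welfare as $c\to1$. For $c<1/2$ the bound is within $0.013$ of the worst case, which we also determine up to $O(c^2)$ as $c\to 0$. Under the subsidy proposed by Fackrell et al., the worst case is exactly $\frac43(1-c/2)^3$ for every $c$. Finally, for a fixed number $n$ of servers with independent success probabilities from a common continuous distribution, one slightly unreliable public announcement can lower welfare by $(n-1)^2c+o(c)$ in every equilibrium as $c\to0$. The constant $(n-1)^2$ is the largest possible.
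\end{abstract}

\section{Introduction}

When several servers benefit from a task that only one of them has to perform, each would like to know whether it can safely leave the work to another. In practice a server seldom knows either everything or nothing about the others. It may overhear an announcement, notice that another server has stayed silent, or receive advice from a manager. Anyone who wants to guarantee the performance of such a system must allow for all of these possibilities.

Fackrell, Li, Taylor and Wang \cite{FLTW} computed the social welfare of a two-server system at the two extremes, and found that communication raises it. It is tempting to conclude that their no-communication value is a guarantee, which any further information can only improve. In this paper we show that this is false, and ask what the correct guarantee is. For uncooperative servers we find it exactly when the cost of being active is at least $1/2$, and approximately otherwise. For cooperative servers we find it exactly at every cost.

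Section 2 recalls the model and sets our results beside earlier ones. Section 3 reduces the problem to a family of linear constraints. Section 4 constructs an inefficient equilibrium for uncooperative servers and proves the lower bound. Section 5 treats cooperative servers. Section 6 shows, for small costs and any fixed number of servers, that the loss can occur in every equilibrium. Section 7 lists what remains open.

\section{The strategic server system of Fackrell, Li, Taylor and Wang}

The model originates with Guglielmi and Badia \cite{GB}. Server $i\in\{1,2\}$ knows its probability of successful transmission $p_i$, which we call its {\it type}. The types are independent and uniform on $[0,1]$. The servers choose simultaneously to be {\it active} ($a_i=1$), at a cost $c\in(0,1)$, or {\it inactive} ($a_i=0$). The best active server transmits, and a success is worth 1 to each server. Put
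\[
V=\max\{a_1p_1,a_2p_2\},\qquad N=a_1+a_2 .
\]
Server $i$'s payoff is $V-ca_i$, and the {\it social welfare} is $S=\E[2V-cN]$.

Fackrell et al.\ \cite{FLTW} corrected the analysis of \cite{GB} and solved three cases.
\begin{itemize}
\item In Case I the servers know both types and cooperate. The optimal welfare is $S_{\rm I}=\frac43-c+\frac1{12}c^3$.
\item In Case II they are selfish and know only their own types. The unique equilibrium has welfare $S_{\rm II}=\frac43-2c+\frac23c^{3/2}$, the lowest in their comparison. If each active server receives a subsidy of $c/2$ from the other server, this rises to $\frac43-2c+\frac{2\sqrt2}3c^{3/2}$.
\item In Case III they are selfish and know both types. The best equilibrium has welfare $S_{\rm III}=\frac43-c-\frac13c^3$.
\end{itemize}
We let each server observe its own type together with an arbitrary signal. As in Case III, the signals are generated by a fixed rule, and the only strategic decision is whether to be active. We add three cases.
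\begin{itemize}
\item In Case IV the servers are selfish. Let $S_{\min}(c)$ be the infimum of welfare over all signals and all equilibria. Then $S_{\min}(c)<S_{\rm II}$ for every $c$. We give a closed-form lower bound that equals $S_{\min}(c)$ for $c\ge1/2$ and is within $1/78$ of it for $c<1/2$. In the two limits,
\begin{align*}
S_{\min}(c)&=\tfrac43-3c+\tfrac{4\sqrt2}{3}c^{3/2}-c^2\log(1/c)+O(c^2) &&(c\to0),\\
S_{\min}(c)&\sim\tfrac43(1-c)^2,\quad\text{whereas } S_{\rm II}\sim 1-c &&(c\to1).
\end{align*}
\item In Case V the servers cooperate or, equivalently, receive the subsidy. The lowest equilibrium welfare is exactly $\frac43(1-c/2)^3$.
\item In Case VI there are $n$ selfish servers, with independent types from a common continuous distribution, and $c\to0$. To first order, the most that signals can add to the no-communication welfare is $(n-1)c$, and the most they can remove is $(n-1)^2c$. One public announcement causes this loss in every equilibrium.
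\end{itemize}

That information can be socially harmful is an old observation \cite{H}. Our framework is that of Forges' Bayesian solutions \cite{F} and Bergemann and Morris' Bayes correlated equilibria \cite{BM}. The plan of bounding an outcome over all information structures, and then constructing one that meets the bound, follows the work of Bergemann, Brooks and Morris on first-price auctions \cite{BBM}. The incentives in the present game are those of entry into a second-price auction with a participation cost, which Tan and Yilankaya \cite{TY} analysed without additional signals.

The closest welfare bounds that we know are those of Ferguson, Paccagnan and Marden \cite{FPM}, on the harm done by informing agents in coverage games, and of Fujii \cite{Fu}, who proved a constant-factor guarantee for Bayesian solutions of valid utility games with independent types. Both concern welfare functions that cannot decrease when another agent participates. This fails here, and Case IV shows that there is no constant-factor guarantee, even relative to $S_{\rm II}$.

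\section{Preliminaries}

An {\it information structure} is a pair of random signals $(\xi_1,\xi_2)$, jointly distributed with the types in any way. Server $i$ chooses $a_i$ as a measurable function of $(p_i,\xi_i)$. Private randomisation can be included in $\xi_i$, so this covers mixed strategies. The gain to server $i$ from being active rather than inactive is
\[
g_i=(p_i-a_{-i}p_{-i})^+-c ,
\]
where $-i$ is the other server. In an {\it equilibrium}, $\E[g_i\mid p_i,\xi_i]$ is nonnegative when $a_i=1$ and nonpositive when $a_i=0$. We ignore events of probability zero throughout.

Call server $i$ {\it capable} if $p_i>c$. A {\it rule} is a conditional distribution of $(a_1,a_2)$ given $(p_1,p_2)$ under which only capable servers are active. Since $g_i<0$ when $p_i<c$, every equilibrium induces a rule. For any rule, define
\[
r_i=(1-a_i)\,g_i\,\one\{p_i>c\},\qquad R_i(p)=\E[r_i\mid p_i=p].
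\]
Thus $R_i(p)$ is what a capable server of type $p$ would gain by always being active. The first lemma is the usual revelation argument \cite{F,BM}.

\begin{lemma}\label{lem:rev}
A rule is induced by an equilibrium of some information structure if and only if, for $i=1,2$ and almost every $p>c$,
\begin{equation}\label{eq:ob}
R_i(p)\le0\qquad\text{and}\qquad \E[a_ig_i\mid p_i=p]\ge0 .
\end{equation}
\end{lemma}
\begin{pf}
Averaging the equilibrium conditions over $\xi_i$ gives (\ref{eq:ob}). Conversely, draw $(a_1,a_2)$ from the rule and take $\xi_i=a_i$. Then (\ref{eq:ob}) says that following the signal is a best response.
\end{pf}

Write $x=\max\{p_1,p_2\}$ and $y=\min\{p_1,p_2\}$ for the types of the {\it better} and the {\it worse} server, and put $d=1-c$.

\begin{lemma}\label{lem:id}
Let $Z=(x-c)^+-c\,\one\{y>c\}$. Then $\E Z=\frac23d^3$, and under every rule
\begin{equation}\label{eq:id}
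V-cN+r_1+r_2=Z+y\,\one\{y>c,\ N=0\}.
\end{equation}
\end{lemma}
\begin{pf}
The left side is $0$ if neither server is capable. It is $x-c$ if exactly one is capable, whatever that server does. If both are capable, it is $x-2c$ when at least one is active, and $x+y-2c$ otherwise. Finally, $\E Z=\int_c^1 2s(s-c)\,ds-cd^2=\frac23d^3$.
\end{pf}

\section{Case IV: Uncooperative servers with partial communication}

We first construct an equilibrium in which every capable server that stays inactive is exactly indifferent about doing so. We then prove a lower bound on the welfare of all equilibria, and measure its distance from this one.

\subsection{An inefficient equilibrium in Case IV}

Let $t=\sqrt{2c-c^2}$, so that $c<t<1$. Call the types in $(c,t)$ {\it low} and those in $(t,1)$ {\it high}. The mutually inverse decreasing maps $P:[c,t]\to[t,1]$ and $Q:[t,1]\to[c,t]$ given by
\[
P(q)=1-\frac{(q-c)^2}{2c},\qquad Q(p)=c+\sqrt{2c(1-p)}
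\]
pair the low types with the high types. The {\it rank} of a capable type is
\[
\varphi(p)=\begin{cases}P(p),& c<p\le t,\\ p,& t\le p\le1.\end{cases}
\]
So the barely capable types rank alongside the very best. For a high type $p$, let
\[
\theta(p)=\frac{Q(p)\,(p-Q(p))}{p-c}=c+\frac{(Q(p)-c)(p-Q(p)-c)}{p-c}.
\]
Then $\theta(p)\le c$ if and only if $p-Q(p)\le c$. Since $p-Q(p)$ increases to $1-c$, this holds for all high types exactly when $c\ge1/2$.

Let $a^0$ be the following rule. If both servers are capable, the one with the larger rank is active alone. Otherwise neither is active. When both are capable, the worse server is therefore the active one exactly when $y<t$ and $x<P(y)$. To compute $R^0$, the function $R_i$ for this rule, put
\[
J(p,q)=\int_c^q(p-s-c)\,ds=\tfrac12(q-c)^2+(q-c)(p-q-c).
\]
A low type $p$ is inactive when the other type is in $(0,c)$, $(c,p)$ or $(P(p),1)$. A high type $p$ is inactive when the other type is in $(0,c)$, $(c,Q(p))$ or $(p,1)$. Hence
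\begin{equation}\label{eq:R0}
R^0(p)=\begin{cases}
c(p-c)+J(p,p)-c(1-P(p))=0,& p\text{ low},\\
c(p-c)+J(p,Q(p))-c(1-p)=(p-c)\,\theta(p),& p\text{ high}.
\end{cases}
\end{equation}

So the high types would deviate from $a^0$, and we must make them active more often. For a high type $p$ with $\theta(p)\le c$, set $b(p)=Q(p)$. If $\theta(p)>c$, then $Q(p)<p-c$, so $J(p,\cdot)$ increases on $[c,Q(p)]$ from $0$ to a value above $c(1-p)$. In this case let $b(p)\in(c,Q(p))$ solve $J(p,b(p))=c(1-p)$.

The rule $a^*$ agrees with $a^0$, except that the better server is also active when
\begin{equation}\label{eq:extra}
x>t\quad\text{and}\quad y\in\bigl(0,\min\{\theta(x),c\}\bigr)\cup\bigl(b(x),Q(x)\bigr).
\end{equation}
In the first interval it is active alone, and in the second both servers are active.

For $c\ge1/2$ the second interval is empty, and the servers can reach $a^*$ without a third party through the following {\it clock conversation}. A clock rises from $t$ to $1$. The first capable server whose rank is reached stops the clock and announces its type $p$. If $p$ is high, the other server answers whether its own type is below $\theta(p)$.

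\begin{theorem}\label{thm:eq}
For every $c\in(0,1)$, the rule $a^*$ is induced by an equilibrium and has $R_1=R_2=0$. For $c\ge1/2$, it is induced by an equilibrium in which each server's signal is the transcript of the clock conversation.
\end{theorem}
\begin{pf}
The change (\ref{eq:extra}) affects no state in which a low type is inactive, so $R_i=0$ for low types. For a high type with $\theta(p)\le c$, it subtracts $(p-c)\theta(p)$ from $R^0(p)$, leaving $0$. For a high type with $\theta(p)>c$, it leaves $J(p,b(p))-c(1-p)=0$.

Next we check the second condition in (\ref{eq:ob}). An active high type $x$ gains $x-c>0$ when it is alone. When both servers are active it gains $x-y-c$, which is positive because $y<Q(x)<x-c$.

A low type $y$ is active against the types in $(y,P(y))$. It gains $y-c$, except against the set $B_y=\{x>t:\ b(x)<y<Q(x)\}$, where it loses $c$. If $x\in B_y$, then $x<P(y)$ and $c(1-x)=J(x,b(x))<J(x,y)$. That is,
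\begin{equation}\label{eq:B}
0<c\,(P(y)-x)<(y-c)(x-y-c).
\end{equation}
If $B_y$ is empty there is nothing to prove. Otherwise let $x_0=\inf B_y$. The expected gain is at least $(y-c)(x_0-y)-c(P(y)-x_0)$, which is at least $c(y-c)$ by (\ref{eq:B}). Lemma \ref{lem:rev} now gives the first claim.

Let $c\ge1/2$. If nobody stops the clock, both servers are incapable and stay inactive. Otherwise, let the server that stops it be active only after the answer ``yes'', and let the other server be active if and only if it is capable. This induces $a^*$. The second server knows the first server's action, and is incapable whenever the first is active, so it plays a best response. After ``yes'', the first server gains $p-c>0$ by being active. In the remaining case it knows only its type and that $a_i^*=0$, so it is indifferent because $R_i=0$.
\end{pf}

\subsection{Social welfare of uncooperative servers with partial communication}

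Define
\begin{equation}\label{eq:L}
L(c)=\frac43d^3+cd^2+2c\int_t^1\theta(p)\,dp .
\end{equation}

\begin{theorem}\label{thm:main}
For every $c\in(0,1)$, every equilibrium of every information structure satisfies
\[
L(c)\le S\le S_{\rm III}.
\]
The lower bound is attained if and only if $c\ge1/2$, and it is then attained after the clock conversation. In every equilibrium that attains it, whenever both servers are capable, the one with the larger rank is active alone.
\end{theorem}
\begin{pf}
Under any rule, $2V-cN\le(2x-c)\one\{x>c\}$. Taking expectations gives the upper bound.

For the lower bound we give the constraint $R_i(p)\le0$ the weight $1+k(p)$, where
\[
k(p)=\frac{p}{\varphi(p)-c}\quad\text{for }p>c,
\]
and $k(p)=0$ otherwise. This function is bounded because $\varphi\ge t>c$. Let
\[
\Lambda=V+k(p_1)r_1+k(p_2)r_2+y\,\one\{y>c,\ N=0\},
\]
and let $\Lambda^0$ be its value under $a^0$ at the same types. By Lemma \ref{lem:id}, every rule satisfies
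\begin{equation}\label{eq:lag}
S+\sum_{i=1}^2\int_c^1(1+k(p))R_i(p)\,dp=\frac23d^3+\E\Lambda .
\end{equation}
Under $a^0$ we have $\E N=d^2$, so the same lemma gives
\[
S=2\E[V-cN]+c\,\E N=\frac43d^3-4\int_c^1R^0(p)\,dp+cd^2 .
\]
For high types $k(p)-1=c/(p-c)$. By (\ref{eq:R0}), the left side of (\ref{eq:lag}) therefore equals $L(c)$ under $a^0$. Subtracting this instance of (\ref{eq:lag}) from the general one, we obtain
\begin{equation}\label{eq:key}
S=L(c)+\E[\Lambda-\Lambda^0]-\sum_{i=1}^2\int_c^1(1+k(p))R_i(p)\,dp
\end{equation}
for every rule. In equilibrium $R_i\le0$, so it suffices to show that $a^0$ minimises $\Lambda$ at every pair of types. We label the values of $\Lambda$ by the servers that are active. If $x<c$ there is no choice to make.

Suppose that $y<c<x$. Then
\[
\Lambda_{\rm none}=x\,\frac{x-c}{\varphi(x)-c}\le x=\Lambda_{\rm better},
\]
with equality when $x$ is high. So $a^0$ is optimal.

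Suppose that $c<y<x$. Then
\begin{align*}
\Lambda_{\rm better}&=x-ck(y)=x-\frac{cy}{\varphi(y)-c},\\
\Lambda_{\rm worse}&=y+k(x)(x-y-c)=x-\frac{cy}{\varphi(x)-c}-(x-y)\frac{\varphi(x)-x}{\varphi(x)-c},\\
\Lambda_{\rm both}&=x>\Lambda_{\rm better},\\
\Lambda_{\rm none}&=\Lambda_{\rm worse}+k(x)y+k(y)(y-c)>\Lambda_{\rm worse}.
\end{align*}
If $x$ is high, the last term of $\Lambda_{\rm worse}$ vanishes, and $\Lambda_{\rm better}-\Lambda_{\rm worse}$ has the sign of $\varphi(y)-\varphi(x)$. If $x$ is low, then $\varphi(y)>\varphi(x)>x$, and so $\Lambda_{\rm worse}<\Lambda_{\rm better}$. In both cases the unique minimiser makes the server with the larger rank active alone. This proves the lower bound and the last assertion of the theorem.

If $c\ge1/2$, then $a^*$ differs from $a^0$ only where $y<c$ and $x$ is high, and there $\Lambda=\Lambda^0$. Since $R_i=0$ under $a^*$, (\ref{eq:key}) gives $S=L(c)$.

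Conversely, an equilibrium with $S=L(c)$ has $R_i=0$ and agrees with $a^0$ when both servers are capable. Being active against incapable types can reduce $R^0(p)$ by at most $c(p-c)$. By (\ref{eq:R0}), $\theta(p)\le c$ for almost every high type, which forces $c\ge1/2$.
\end{pf}

To evaluate $L(c)$, put $u=t-c$ and $\alpha=\sqrt{2cd}$, so that $u^2+2cu=\alpha^2$. We describe a low type $y$ by
\begin{equation}\label{eq:vw}
v=y-c\in(0,u),\qquad w=P(y)-c=\frac{\alpha^2-v^2}{2c}\in(u,d).
\end{equation}
Substituting $p=P(y)$ in (\ref{eq:L}) gives
\begin{align}
L(c)&=\frac43d^3+cd^2+2\int_0^u v(c+v)\Bigl(1-\frac vw\Bigr)dv\label{eq:Lv}\\
&=\frac43d^3+cd^2+\frac23u^3+3cu^2+4c^2\Bigl(u-\alpha\operatorname{artanh}\frac u\alpha-d\log\frac du\Bigr).\label{eq:Lc}
\end{align}
Table \ref{tab} compares this with the values in \cite{FLTW}. The next theorem makes the comparison for all $c$, and shows how close the bound is when it is not attained.

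\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
$c$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\\hline
$S_{\rm III}$ & 1.233 & 1.024 & 0.792 & 0.519 & 0.190\\
$S_{\rm II}$ & 1.154 & 0.843 & 0.569 & 0.324 & 0.103\\
$L(c)$ & 1.072 & 0.646 & 0.330 & 0.119 & 0.013
\end{tabular}
\caption{Best welfare with full communication, welfare with none, and the lower bound}\label{tab}
\end{table}

\begin{theorem}\label{thm:est}
The worst-case welfare has the following properties.
\begin{enumerate}
\item[(a)] For every $c\in(0,1)$, $S_{\min}(c)<S_{\rm II}-\frac13c(1-c)$.
\item[(b)] As $c\to1$, $S_{\min}(c)\sim\frac43(1-c)^2$, and so $S_{\min}(c)/S_{\rm II}\to0$.
\item[(c)] For $c<1/2$, $0\le S_{\min}(c)-L(c)<1/78$.
\item[(d)] As $c\to0$, $S_{\min}(c)=\frac43-3c+\frac{4\sqrt2}3c^{3/2}-c^2\log(1/c)+O(c^2)$.
\end{enumerate}
\end{theorem}
\begin{pf}
Let $S^*$ be the welfare under $a^*$, so that $L(c)\le S_{\min}(c)\le S^*$.

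(a) Under $a^*$ we have $R_i=0$, and some server is active whenever both are capable. Lemma \ref{lem:id} gives $S^*=\frac43d^3+c\,\E N$. All the states in (\ref{eq:extra}) have $y<Q(x)$, so
\[
c\,\E N\le cd^2+2c\int_t^1Q(x)\,dx=cd^2+cu^2+\tfrac23u^3\le cd^2+\tfrac43cdu .
\]
Hence $S^*\le d\bigl(\frac43-\frac c3(5-c-4u)\bigr)$. Since $t^2+d^2=1$, we have $c+4u=4t+3d-3\le2$, and therefore $S^*\le d(\frac43-c)$. On the other hand,
\[
S_{\rm II}=d\Bigl(\frac43-\frac{2c}{3(1+\sqrt c)}\Bigr)>d\Bigl(\frac43-\frac{2c}3\Bigr).
\]

(b) As $c\to1$, both $u$ and $w$ equal $d+O(d^2)$, so the integral in (\ref{eq:Lv}) is $d^2/6+O(d^3)$. Thus $S_{\min}(c)=L(c)\sim\frac43d^2$, while $S_{\rm II}\sim d$.

(c) By (\ref{eq:key}), the difference $S^*-L(c)$ comes only from the states in which both servers are active. There $\Lambda-\Lambda^0=cy/(x-c)$. In the notation (\ref{eq:vw}), inequality (\ref{eq:B}) says that
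\[
\frac{cw}y+v<x-c<w\qquad\text{for }x\in B_y .
\]
This requires $w>y$, that is, $v<m:=\sqrt{2c-3c^2}-c$. Integrating over $x$, and then using the concavity of the logarithm with $c/y+v/y=1$, we get
\begin{equation}\label{eq:gap}
S^*-L(c)\le-2c\int_0^m y\log\Bigl(\frac cy+\frac vy\cdot\frac yw\Bigr)dv\le2c\int_0^m v\log\frac wy\,dv .
\end{equation}
On this range $w\ge c+m$ and $v/y\le m/(c+m)$. After an integration by parts, the right side of (\ref{eq:gap}) becomes
\[
\int_0^m\Bigl(\frac{v^3}w+\frac{cv^2}y\Bigr)dv\le\frac{m^3(m+2c)}{4(c+m)}=\frac{c(1-2c)m^2}{2(c+m)} .
\]
We have $m\le1/3$ because $(2c-\frac13)^2\ge0$, so this is at most $c(1-2c)/(6+18c)$. That is less than $1/78$ because $26c^2-10c+1>0$.

(d) As $c\to0$, both $u$ and $m$ equal $\sqrt{2c}+O(c)$, and $\operatorname{artanh}(u/\alpha)=O(\log(1/c))$. So (\ref{eq:Lc}) gives
\[
L(c)=\tfrac43-3c+\tfrac{4\sqrt2}3c^{3/2}-2c^2\log(1/c)+O(c^2).
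\]
It remains to show that $S_{\min}(c)-L(c)=c^2\log(1/c)+O(c^2)$. The upper estimate follows from (\ref{eq:gap}) and $w/y\le1/v$.

For the lower estimate, take any equilibrium, with $c$ so small that $2t<1$. For $x>2t$ and low $y$, put
\[
e(x,y)=cv\Bigl(\frac1{x-c}-\frac1w\Bigr)^+\le\frac{ct}{x-t}.
\]
Where $e>0$ we have $\Lambda^0=\Lambda_{\rm worse}$. The four values of $\Lambda$ in the proof of Theorem \ref{thm:main} show that $\Lambda-\Lambda^0\ge e$ unless the worse server is active alone.

This exception is rare. Given $p_i=x>2t$, let $\pi$ be the probability that the other server is low and active alone. On that event $r_i\ge x-t-c$, and always $r_i\ge-c$. So $R_i(x)\le0$ implies $\pi\le c/(x-t)$. Summing over the identity of the better server in (\ref{eq:key}),
\[
S-L(c)\ge2\int_c^t\!\int_{2t}^1e(x,y)\,dx\,dy-2\int_{2t}^1\frac{c^2t}{(x-t)^2}\,dx .
\]
The subtracted term is at most $2c^2$. Also $\int_{2t}^1e\,dx\ge cv\,(\log(w/(2t))-1)$. This is trivial if $w\le2t$, and otherwise follows by integrating over $2t<x-c<w$. Since $v\,dv=-c\,dw$, the first term is at least
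\[
2c^2\int_u^d\Bigl(\log\frac w{2t}-1\Bigr)dw=c^2\log(1/c)+O(c^2),
\]
as required.
\end{pf}

The exact solution for $c\ge1/2$ extends to any common type distribution $F$ with a positive nonincreasing density $f$ on $[0,1]$. Define $P$ by
\[
c\,\bigl(1-F(P(q))\bigr)=\int_c^q\bigl(F(s)-cf(s)\bigr)ds .
\]
The integrand is positive, so $P$ decreases from $P(c)=1$ to a fixed point $t$. Let $Q$ be its inverse. Then (\ref{eq:R0}) becomes $R^0(p)=0$ for low types and $R^0(p)=(p-Q(p))F(Q(p))$ for high types. Define $\theta$ by $(p-c)F(\theta(p))=R^0(p)$. Concavity gives $F(Q(p))\le Q(p)F(c)/c$, so $\theta\le c$ as before. The minimisation of $\Lambda$ did not use the distribution. Hence the clock conversation again yields the lowest equilibrium welfare, which is
\[
2\,\E(x-c)^+-c(1-F(c))^2+2c\int_t^1F(\theta(p))\,dF(p).
\]

\section{Case V: Cooperative servers with partial communication}

Under the subsidy of \cite{FLTW}, each server's payoff is $V-\frac c2N$, which is half of the total. The regulated servers therefore have the same incentives as servers who care only about social welfare. Even this does not protect them from partial communication.

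\begin{theorem}\label{thm:coop}
For every $c\in(0,1)$, the minimum social welfare of the regulated game, over all information structures and all equilibria, is
\[
\frac43\Bigl(1-\frac c2\Bigr)^3 .
\]
This is strictly less than the welfare of the regulated game without communication.
\end{theorem}
\begin{pf}
The gain from being active is now $(p_i-a_{-i}p_{-i})^+-c/2$. So the equilibria are those of the unregulated game with cost $c/2$, and the welfare is $2\E[V-\frac c2N]$. By Lemmas \ref{lem:rev} and \ref{lem:id} with cost $c/2$, this is at least $\frac43(1-c/2)^3$. Equality holds if $R_1=R_2=0$ and some server is active whenever both types exceed $c/2$. By Theorem \ref{thm:eq}, the rule $a^*$ for cost $c/2$ has these properties and is induced by an equilibrium.

The regulated welfare without communication exceeds this minimum by $c^{3/2}\bigl(\frac{2\sqrt2}3-c^{1/2}+\frac16c^{3/2}\bigr)$. This is positive because $s-s^3/6\le5/6$ on $[0,1]$.
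\end{pf}

\section{Case VI: Uncooperative servers with an unreliable announcement}

Cases IV and V concern the worst equilibrium, and the same signals may admit better ones. We now show that, to first order in $c$, selfish servers can be forced into the worst case.

Fix $n\ge2$ and a continuous distribution function $F$ on $[0,1]$ with $F(0)=0$. There are $n$ servers with independent types distributed as $F$. Server $i$ receives $V-ca_i$, where $V=\max_ja_jp_j$. So $g_i=(p_i-\max_{j\ne i}a_jp_j)^+-c$, and $S=\E[nV-cN]$ with $N=\sum_ja_j$. Let $M=\max_jp_j$.

\begin{theorem}\label{thm:n}
As $c\to0$, the following hold, with error bounds that depend only on $n$, $F$ and $c$.
\begin{enumerate}
\item[(a)] Every equilibrium of every information structure satisfies
\[
n\E M-(n^2-n+1)c-o(c)\le S\le n\E M-c+o(c).
\]
An equilibrium with full communication meets the upper bound.
\item[(b)] Without communication, every equilibrium has $S=n\E M-nc+o(c)$.
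\item[(c)] There is a public announcement of one server's name, which names the best server with probability tending to $1$, such that an equilibrium exists and every equilibrium has $S=n\E M-(n^2-n+1)c+o(c)$.
\end{enumerate}
\end{theorem}
\begin{pf}
(a) If the best server $i$ is inactive, then $g_i+c=M-V$. So $M-V\le\sum_i(1-a_i)(g_i+c)$ always holds, and in equilibrium
\begin{equation}\label{eq:n}
\E[M-V]\le c\,(n-\E N).
\end{equation}
Hence $n\E M-n^2c+(n-1)c\,\E N\le S\le n\E M-c\,\E N$. By (\ref{eq:n}), $\PP(N=0)\le\PP(M\le\sqrt c)+n\sqrt c\to0$. So $\E N\ge1-o(1)$, and both bounds follow. With full communication, it is an equilibrium for the best server to be active if it is capable and for the others to be inactive. This gives $S=n\E M-c+o(c)$.

(b) Let $Y_i=\max_{j\ne i}p_j$, which has distribution function $G=F^{n-1}$, and let $H(p)=\E(p-Y_i)^+=\int_0^pG(s)\,ds$. For small $c$, define $\eta$ by $H(\eta)=2c$. Then $\eta>c$, $F(\eta)>0$ and $F(\eta)\to0$. Since $g_i\ge(p_i-Y_i)^+-c$, every type above $\eta$ is active when there is no communication. So $\E N\to n$, and (\ref{eq:n}) gives $\E[M-V]=o(c)$.

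(c) Put
\[
\varepsilon(p)=\frac{c\,(1-G(p))}{H(p)+c},\qquad D(p)=\E\bigl[(p-Y_i)^+\one\{Y_i>\eta\}\bigr].
\]
The function $\varepsilon$ is nonincreasing, and $1-\varepsilon\ge H/(H+c)$. If the second-best type exceeds $\eta$, the announcement names the second-best server with probability $\varepsilon(M)$. In all other cases it names the best server. Let $\ell$ be the named server. Since $H(M)>0$ almost surely, the probability of an error tends to $0$ by dominated convergence.

Take any equilibrium and a type $p>\eta$. When this type is the best, it is named with probability at least $1-\varepsilon(p)$, whatever the other types are. Thus
\[
\E[g_i\one\{\ell=i\}\mid p_i=p]\ge(1-\varepsilon(p))H(p)-c\ge\frac{H(p)^2}{H(p)+c}-c>0 .
\]
So a named server whose type exceeds $\eta$ is active.

If $p_i=p>\eta$ and $\ell\ne i$, then $p_\ell>\eta$. Server $\ell$ is therefore active, and $g_i\le(p-p_\ell)^+-c$. The positive part vanishes unless server $i$ is the best. Moreover, $\PP(\ell\ne i\mid p_i=p)\ge(1-G(p))(1-\varepsilon(p))$ because $\varepsilon$ is nonincreasing. Hence
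\begin{align*}
\E\bigl[((p-p_\ell)^+-c)\one\{\ell\ne i\}\mid p_i=p\bigr]
&\le\varepsilon(p)D(p)-c(1-G(p))(1-\varepsilon(p))\\
&\le\varepsilon(p)\,(D(p)-H(p)).
\end{align*}
This is negative for $F$-almost every $p>\eta$. By symmetry, each of the $n-1$ other names contributes equally to the left side. So an unnamed server whose type exceeds $\eta$ is inactive.

It follows that $V=p_\ell$ whenever $M>\eta$. Since $0\le H-D\le G(\eta)\to0$, dominated convergence gives
\[
\frac{\E[M-V]}c\ge n\int_\eta^1\frac{(1-G(p))D(p)}{H(p)+c}\,dF(p)\longrightarrow n\int_0^1(1-G)\,dF=n-1 .
\]
Together with $\E N\ge1-o(1)$, this shows that $S\le n\E M-(n^2-n+1)c+o(c)$. Part (a) gives the reverse inequality.

For existence, let the named server be active if it is capable, and let all other servers be inactive. The named server and the incapable servers clearly play best responses. Unnamed types above $\eta$ do so by the calculation above. An unnamed type in $(c,\eta]$ knows that the named server is better and active, so it also prefers to be inactive.
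\end{pf}

For two uniform servers, the announcement is a single bit. To first order, the best equilibrium has welfare $\frac43-c$ when this bit is always correct, and the welfare is $\frac43-2c$ when the bit is withheld. With the rare errors above, it is $\frac43-3c$ in every equilibrium.

\section{Conclusion}

Among selfish servers, no information structure improves on the best full-communication welfare found in \cite{FLTW}. The no-communication welfare, however, is not a lower bound at any cost $c\in(0,1)$. The reason is that a server stays inactive when the other one is likely enough to do the work, and partial information can keep this belief just strong enough while the work is done badly or not at all.

We have found the exact guarantee for two selfish servers when $c\ge1/2$, and for two cooperative servers at every cost. For selfish servers with $c<1/2$ we have only the estimates of Theorem \ref{thm:est}, and the exact value remains open. It is also open how much welfare can be lost in every equilibrium at a fixed cost, since Theorem \ref{thm:n} answers this only to first order as $c\to0$.

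\end{document}
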